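\documentclass[pre,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,hyperref}

\begin{document}

\title{Exact Error--Cost Trade-off for Markov Classifiers Started from a Definite State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Energy use increasingly limits machine inference, so it matters how accurate a physical classifier can be at a given thermodynamic cost. Here, we determine the smallest error exactly for finite-state Markov jump classifiers with time-independent rates and a common, definite initial state. Entropy production, time-integrated dynamical activity, and initial dynamical activity are constrained simultaneously. The number of classes and the priors are arbitrary, and the decision may use either the final state or the whole trajectory. The solution rests on a reduction theorem: every such process, with or without detailed balance, is matched or outperformed in all three costs by a two-state relaxation. For two equiprobable classes and final-state readout, an error $\epsilon<1/2$ requires entropy production above $\ln(1/2\epsilon)$ in one class, and we give in closed form the activities that are necessary and sufficient above this threshold. For trajectory readout, entropy production $\Sigma$ alone imposes no limit, but at fixed $\Sigma$ and large integrated activity $\mathcal A$ the optimal error is of order $\exp(-\mathcal Ae^{\Sigma}/2)$.
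\end{abstract}
\maketitle

\textit{Introduction.---}The electricity consumed by artificial intelligence has turned the physical cost of a reliable decision into a practical concern. The subject goes back to Landauer, who tied erasure to heat \cite{Landauer}, and to Bennett, who showed that computation need not erase \cite{Bennett}. Stochastic thermodynamics now treats such questions for noisy devices running in finite time \cite{Seifert,Wolpert}. Kinetic proofreading is a classical example of accuracy bought with dissipation \cite{Hopfield}, and Riechers \textit{et al.} found a cost logarithmic in the error for computations under time-symmetric driving \cite{Riechers}.

Hasegawa recently formulated classification in this framework \cite{Source}. An input selects the rates of a Markov process, and the label is read from the final state or from the trajectory. He obtained three lower bounds on the binary error, one from entropy production and two from dynamical activity. Reference~\cite{Decision} extended one of the activity bounds to minimax risks with several classes. Related studies bound the number of tasks that one device can realize \cite{Aslyamov} and compare information-based and accuracy-based costs of a decision \cite{Wu}. The bounds of Refs.~\cite{Source,Decision} treat one cost at a time, and the entropy-production bound becomes vacuous at a finite cost. They leave open which errors can actually be reached.

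Here, we answer this question for time-independent rates and a common, definite initial state, which is the setting of the state-based bounds of Ref.~\cite{Source}. We show that no network, however large or strongly driven, leaves its initial state more cheaply than a two-state system (Theorem~1). This gives the exact minimum of the average and worst-case errors under all three costs at once, for any number of classes and for both readouts (Theorem~2). We also give explicit bounds that are stronger than each of the three bounds of Ref.~\cite{Source} for every individual classifier (Theorem~3).

\textit{Methods.---}Let $z(t)$ be a Markov jump process on a finite set of any size, observed for $0\le t\le\tau$. The rate $W_{\nu\mu}$ of the jump $\mu\to\nu$ does not depend on time, and $W_{\mu\mu}=-\sum_{\nu\ne\mu}W_{\nu\mu}$. As local detailed balance requires, $W_{\nu\mu}>0$ if and only if $W_{\mu\nu}>0$. We assume neither detailed balance nor irreducibility. With $P(\nu;t)$ the distribution of $z(t)$, the entropy production and the integrated activity are
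\begin{align}
\Sigma(t)&=\int_0^t\!du\sum_{\mu\ne\nu}W_{\nu\mu}P(\mu;u)\ln\frac{W_{\nu\mu}P(\mu;u)}{W_{\mu\nu}P(\nu;u)},\label{eq:EP}\\
\mathcal A(t)&=\int_0^t\!\mathfrak a(u)\,du,\quad \mathfrak a(u)=\sum_{\mu\ne\nu}W_{\nu\mu}P(\mu;u).
\end{align}
Both are nondecreasing in $t$. The third cost is the initial activity $\lambda\equiv\tau\mathfrak a(0)$. Except in Theorem~3(ii) and (iii), the process starts from a definite state $o$. Then $\lambda=-\tau W_{oo}$, and the probability of no jump is $e^{-\lambda}$. We call $r\equiv P(o;\tau)$ the return probability.

A \emph{budget} is a triple $b=(\sigma,\alpha,\ell)$ with $0<\sigma<\infty$ and $0<\alpha,\ell\le\infty$, where at least one of $\alpha$ and $\ell$ is finite. A process respects $b$ if
\begin{align}
\Sigma(\tau)\le\sigma,\qquad\mathcal A(\tau)\le\alpha,\qquad\lambda\le\ell .
\end{align}

\textit{Results.---}We use the classification scenario of Ref.~\cite{Source} with $K\ge2$ classes. Each point $v$ of a finite data set has a label $L(v)\in\{0,\dots,K-1\}$ and a prior probability $\pi_v$, and every label occurs. A classifier consists of a state space, an initial state $o$, a rate matrix $W^{[v]}$ for each $v$, and a deterministic map $T$ that outputs a label. The argument of $T$ is either $z(\tau)$ or the whole trajectory. Writing $P_{\rm err}(v)$ for the probability that $T\ne L(v)$ under $W^{[v]}$, we define
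\begin{align}
P^{\rm ave}_{\rm err}=\sum_v\pi_vP_{\rm err}(v),\qquad P^{\rm wst}_{\rm err}=\max_vP_{\rm err}(v).
\end{align}
The \emph{binary scenario} has two data points $y=0,1$ with $L(y)=y$ and $\pi_y=1/2$. Its quantities carry a superscript $(y)$.

The trade-off is described by elementary functions. For $\sigma>0$ and $e^{-\sigma}<r<1$, set
\begin{align}
\xi&=r\left[1-\left(e^{-\sigma}/r\right)^{1/(1-r)}\right],\label{eq:xi}\\
\Lambda(r,\sigma)&=\frac{1-r}{1-\xi}\ln\frac1\xi,\label{eq:Lambda}\\
N(r,\sigma)&=1-r+2\,\frac{r-\xi}{1-\xi}\,\bigl[\Lambda(r,\sigma)-1+r\bigr].\label{eq:N}
\end{align}
There is exactly one two-state process with return probability $r$ and entropy production $\sigma$. Its initial activity is $\Lambda(r,\sigma)$, and its integrated activity is $N(r,\sigma)$. Both functions decrease continuously and strictly from $\infty$ to $0$ as $r$ increases from $e^{-\sigma}$ to $1$. These facts are shown in Appendix~A of the End Matter. Our central result is that this process cannot be beaten.

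\textbf{Theorem 1.} \textit{Consider a process with time-independent rates, started from $o$, with $\lambda>0$. For every finite $\sigma\ge\Sigma(\tau)$, there is $r_*$ with $e^{-\sigma}<r_*\le r$ such that}
\begin{align}
\Lambda(r_*,\sigma)=\lambda,\qquad N(r_*,\sigma)\le\mathcal A(\tau).\label{eq:reduction}
\end{align}
\textit{In particular, $\Sigma(\tau)>\ln(1/r)$ and}
\begin{align}
\tau\mathfrak a(0)\ge\Lambda\bigl(r,\Sigma(\tau)\bigr),\qquad\mathcal A(\tau)\ge N\bigl(r,\Sigma(\tau)\bigr).\label{eq:tradeoff}
\end{align}
\textit{Every two-state process attains both equalities in Eq.~\eqref{eq:tradeoff}.}

The proof occupies Appendixes~B and C. Equation~\eqref{eq:reduction} compares the network with the two-state process that has the same escape rate and the same entropy production. The latter is no more likely to be found at $o$ at time $\tau$, and it makes no more jumps on average.

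To apply this to classification, define for each budget
\begin{align}
R(b)&=\min\{r:\ \Lambda(r,\sigma)\le\ell,\ N(r,\sigma)\le\alpha\},\label{eq:R}\\
Q(b)&=\exp\bigl[-\Lambda(R(b),\sigma)\bigr],\label{eq:Q}
\end{align}
where $r$ ranges over $(e^{-\sigma},1)$.

\textbf{Theorem 2.} \textit{Assign a budget $b_v$ to each data point. Consider all classifiers with time-independent rates and a common, definite initial state in which each $W^{[v]}$ respects $b_v$. For final-state readout,}
\begin{align}
\min P^{\rm ave}_{\rm err}&=\min_c\sum_{v:\,L(v)\ne c}\pi_vR(b_v),\label{eq:ave}\\
\min P^{\rm wst}_{\rm err}&=\min_c\max_{v:\,L(v)\ne c}R(b_v),\label{eq:wst}
\end{align}
\textit{where $c$ runs over the labels. For trajectory readout, the same formulas hold with $Q$ in place of $R$. Each minimum is attained by a classifier with $K$ states whose rate matrices obey detailed balance.}

The proof is in Appendix~D. The label $c$ is the answer given when the device is found in its initial state. Inputs of that class can be served at no cost, while every other input must pay to leave. Equation~\eqref{eq:ave} also gives the average error over a data set, for which Ref.~\cite{Source} bounded only the worst case.

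In the binary scenario with final-state readout, Theorem~2 becomes a criterion. An average error of at most $\epsilon\in(0,1/2)$ can be reached if and only if the budget of at least one class satisfies
\begin{align}
\sigma>\ln\frac1{2\epsilon},\qquad\ell\ge\Lambda(2\epsilon,\sigma),\qquad\alpha\ge N(2\epsilon,\sigma).\label{eq:criterion}
\end{align}
For example, $\epsilon=0.05$ needs $\sigma>2.30$. At $\sigma=2.4$ the exact thresholds are $\ell\simeq4.16$ and $\alpha\simeq1.49$. Both diverge as $\sigma$ decreases to $\ln(1/2\epsilon)$.

The single-cost optima follow as limits. As $\alpha,\ell\to\infty$, we have $R\to e^{-\sigma}$. Thus $\frac12\exp[-\max_y\Sigma^{(y)}(\tau)]$ is the best lower bound on the binary final-state error in terms of the two total entropy productions. As $\sigma\to\infty$, both $R$ and $Q$ tend to $\max\{e^{-\ell},1-\alpha\}$.

For trajectory readout, Ref.~\cite{Source} obtained no bound involving entropy production. Theorem~2 supplies the optimal one, and Appendix~D shows that
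\begin{align}
\left|\ln\frac1{Q(\sigma,\alpha,\infty)}-\frac{\alpha e^{\sigma}}2\right|\le\frac{e^{\sigma}-1}2.\label{eq:exponent}
\end{align}
Letting $\alpha\to\infty$ shows that no positive bound in terms of entropy production alone exists. Entropy production instead fixes the error exponent per jump, which is exactly $e^{\sigma}/2$ at large activity. This is very different from final-state readout, where additional jumps never bring the error below $e^{-\sigma}/2$.

We now compare with the earlier bounds. In the binary scenario, Ref.~\cite{Source} bounds $P^{\rm ave}_{\rm err}$ from below by $B_i=\frac12(1-\sin\theta_i)$ for $i=1,2$ and by $B_3$, where
\begin{align}
\theta_1&=\frac1{2\sqrt2}\int_0^\tau\frac{\sqrt{\Sigma^{(0)}(t)+\Sigma^{(1)}(t)}}t\,dt,\\
\theta_2&=\frac12\int_0^\tau\frac{\sqrt{\mathcal A^{(0)}(t)+\mathcal A^{(1)}(t)}}t\,dt,\\
B_3&=\frac12\Bigl(1-\sqrt{1-e^{-\lambda^{(0)}-\lambda^{(1)}}}\Bigr).
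\end{align}
We put $B_i=0$ when $\theta_i>\pi/2$. The bounds $B_1$ and $B_2$ use the full time course of the costs, and $B_2$ and $B_3$ also cover random initial states. They therefore need a comparison beyond Theorem~2. Let $n^{(y)}$ be the probability of no jump in $[0,\tau]$, and let
\begin{align}
s=\max_y\ \inf_{0<t\le\tau/2}\frac{\tau}{2t}\,\Sigma^{(y)}(t).\label{eq:s}
\end{align}

\textbf{Theorem 3.} \textit{In the binary scenario with time-independent rates, the following hold.}

(i) \textit{For a common, definite initial state and final-state readout,}
\begin{align}
P^{\rm ave}_{\rm err}\ge\tfrac12e^{-s}\ge B_1 .
\end{align}

(ii) \textit{For arbitrary initial distributions and any $T$ that takes a single value on trajectories without jumps,}
\begin{align}
P^{\rm ave}_{\rm err}\ge\tfrac12\min_yn^{(y)}\ge\max\{B_2,B_3\},
\end{align}
\textit{and $n^{(y)}\ge\max\{e^{-\lambda^{(y)}},1-\mathcal A^{(y)}(\tau)\}$.}

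(iii) \textit{For a common initial distribution and any $T$,}
\begin{align}
P^{\rm ave}_{\rm err}\ge\tfrac12e^{-\lambda^{(0)}-\lambda^{(1)}}\ge B_3,
\end{align}
\textit{and no larger function of $\lambda^{(0)}$ and $\lambda^{(1)}$ is a valid bound.}

\textit{Each comparison with $B_i$ is strict whenever $B_i<1/2$.}

The proof is in Appendix~E. Part (ii) includes final-state readout from a common, definite state. Part (iii) has the hypotheses under which Ref.~\cite{Decision} bounds the minimax classification error by $B_3$ for any pair of classes, so it strengthens that bound as well.

\textit{Discussion.---}The closest thermodynamic result is that of Shiraishi and Saito \cite{SS}. For time-independent rates with detailed balance, they proved that $\Sigma(\tau/2)$ is at least the relative entropy of the initial distribution with respect to the final one. For a definite initial state this reads $r\ge e^{-\Sigma(\tau/2)}$, so the threshold $\ln(1/2\epsilon)$ in Eq.~\eqref{eq:criterion} is essentially their inequality applied to classification. Gu proposed a finite-time refinement for the nonadiabatic entropy production, based on splitting the states into two blocks and measuring time by the total transition rate of the network \cite{Gu}. Estimating the probability of no jump by the initial activity is also known \cite{HN}. What is new in Theorem~1 is the exact boundary at finite values of all three costs, with arbitrary cycle affinities.

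Thermodynamic speed limits also combine dissipation and activity \cite{SFS}. Their sharp form for time-dependent rates \cite{Vo,Dechant} gives $\Sigma\ge2(1-r)\operatorname{artanh}[(1-r)/\mathcal A]$. This permits $\Sigma\to0$ at large activity, which constant rates forbid. In the example above it demands only $\mathcal A\ge1.03$, against the exact $1.49$. The optimality of detailed balance is also not automatic. Nonconservative forces lower the dissipation in other finite-time problems on discrete states \cite{Remlein}.

Our proof uses two standard tools. One is the symmetric matrix $\sqrt{W_{\nu\mu}W_{\mu\nu}}$, which is the tilted generator at the symmetry point of the fluctuation theorem \cite{LS}. The other is a sign-change comparison of the kind used for Chebyshev systems \cite{KS}. Together they settle the case of detailed balance. With cycles, the symmetrized dynamics can underestimate the return probability, and the two-state process that they suggest need not respect the entropy budget. We remove this mismatch by a deformation along which the activity bound is constant and the entropy bound does not increase.

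\textit{Conclusion.---}We have determined the minimum error of Markov classifiers with constant rates and a definite initial state, under joint limits on entropy production and on integrated and initial activity. The lower bounds hold for every network. Attaining them requires freedom to choose the rates for each input, so a fixed architecture may do worse. We have not determined the joint trade-off for a random initial state. Theorem~3(iii) shows that it is different, because the initial activities of the two classes then add.

\appendix
\section*{End Matter}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\textit{Appendix A: Two-state processes.---}Throughout the End Matter we choose the unit of time so that $\tau=1$. For a process started from $o$, we discard states that cannot be reached, so $P(\nu;t)>0$ for $t>0$. We write $p(t)=P(o;t)$.

We first record two general relations. Let $\Delta$ be the sum of $\ln(W_{\nu\mu}/W_{\mu\nu})$ over the jumps $\mu\to\nu$ of a trajectory on $[0,t]$. Splitting the logarithm in Eq.~\eqref{eq:EP} and using that the initial Shannon entropy is zero gives
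\begin{align}
\Sigma(t)=\langle\Delta\rangle-\sum_\nu P(\nu;t)\ln P(\nu;t).\label{eq:split}
\end{align}
The mean number of jumps out of $o$ is $\lambda\int_0^1p\,dt$, and the mean number into $o$ is smaller by $1-r$. Hence
\begin{align}
\mathcal A(1)\ge2\lambda\int_0^1p(t)\,dt-1+r,\label{eq:count}
\end{align}
with equality for two states.

Now take two states, with rate $\lambda>0$ out of $o$ and rate $\omega-\lambda>0$ back to $o$. The probability of $o$ is
\begin{align}
p_\omega(t)=1-\lambda\int_0^te^{-\omega u}\,du.\label{eq:pomega}
\end{align}
Define $m=p_\omega(1)$, $\xi=e^{-\omega}$, and
\begin{align}
I=\int_0^1p_\omega\,dt=1-\lambda\int_0^1(1-u)e^{-\omega u}\,du.\label{eq:I}
\end{align}
The map $(\lambda,\omega)\mapsto(m,\xi)$ is a bijection onto $0<\xi<m<1$. With $h(\xi)=-\ln\xi/(1-\xi)$, Eq.~\eqref{eq:pomega} gives
\begin{align}
&\lambda=(1-m)h(\xi),\qquad\frac{\omega-\lambda}\omega=\frac{m-\xi}{1-\xi},\label{eq:lam2}\\
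&p_\omega(2)-m^2=(1-m)(m-\xi).\label{eq:var2}
\end{align}
Since $\langle\Delta\rangle=(1-m)\ln[\lambda/(\omega-\lambda)]$, Eqs.~\eqref{eq:split} and \eqref{eq:count} give the entropy production $S$ and the activity $A$:
\begin{align}
S&=-m\ln m-(1-m)\ln(m-\xi),\label{eq:S2}\\
A&=2\lambda I-1+m\nonumber\\
&=(1-m)\Bigl[1+2\,\frac{m-\xi}{1-\xi}\,\bigl(h(\xi)-1\bigr)\Bigr].\label{eq:A2}
\end{align}
At fixed $m$, the function $S$ increases from $-\ln m$ to $\infty$ as $\xi$ increases from $0$ to $m$. So $m=r$ and $S=\sigma$ have a solution exactly when $r>e^{-\sigma}$, and it is unique. It is Eq.~\eqref{eq:xi}, and Eqs.~\eqref{eq:lam2} and \eqref{eq:A2} then become Eqs.~\eqref{eq:Lambda} and \eqref{eq:N}.

To prove monotonicity, let $e^{-\sigma}<r_1<r_2<1$, and start from the process with $(m,S)=(r_1,\sigma)$. Multiply both rates by the factor below one that makes $m=r_2$. This amounts to stopping earlier, so $\lambda$, $A$, and $S$ all decrease strictly. Then raise $\xi$ at fixed $m=r_2$ until $S=\sigma$. Since $h>1$ and $(m-\xi)/(1-\xi)$ both decrease with $\xi$, this lowers $\lambda$ and $A$ further. Thus $\Lambda$ and $N$ decrease strictly in $r$. As $r\downarrow e^{-\sigma}$, we have $\xi\to0$ and both diverge. As $r\uparrow1$, we have $\xi\to1$ and both vanish.

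\textit{Appendix B: Symmetrized dynamics.---}Consider any process started from $o$ with $\lambda>0$. Define $\widetilde W_{\nu\mu}=\sqrt{W_{\nu\mu}W_{\mu\nu}}$ for $\nu\ne\mu$, and $\widetilde W_{\mu\mu}=W_{\mu\mu}$. This matrix is symmetric and negative semidefinite, because
\begin{align}
-x^{\top}\widetilde Wx=\sum_{\mu<\nu}\bigl(\sqrt{W_{\nu\mu}}\,x_\mu-\sqrt{W_{\mu\nu}}\,x_\nu\bigr)^2 .
\end{align}
Let $\phi_\nu(t)=(e^{t\widetilde W})_{\nu o}$ and $\tilde p(t)=\phi_o(t)$. By the spectral theorem,
\begin{align}
\tilde p(t)=\mathbb E[e^{-\Omega t}],\qquad\sum_\nu\phi_\nu(t)^2=\tilde p(2t).\label{eq:spectral}
\end{align}
Here the random variable $\Omega\ge0$ takes the eigenvalues of $-\widetilde W$, with probabilities given by the squared $o$ components of orthonormal eigenvectors. We have $\mathbb E[\Omega]=\lambda$ and $\mathbb E[\Omega^2]=\sum_\nu\widetilde W_{\nu o}^2>\lambda^2$. So $\Omega$ is not constant, and Jensen's inequality gives $\tilde p(1)>e^{-\lambda}$ and $\tilde p(2)>\tilde p(1)^2$.

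Passing from $W$ to $\widetilde W$ multiplies the weight of each trajectory by $e^{-\Delta/2}$. Therefore
\begin{align}
\phi_\nu(t)=\bigl\langle e^{-\Delta/2}\,\mathbf 1\{z(t)=\nu\}\bigr\rangle.\label{eq:FK}
\end{align}
Time reversal permutes the trajectories from $o$ to $o$ and multiplies their weights by $e^{-\Delta}$. Hence $\langle e^{-\Delta}\mathbf 1\{z(t)=o\}\rangle=p(t)$. Applying the Cauchy--Schwarz inequality to Eq.~\eqref{eq:FK} yields
\begin{align}
\tilde p(t)\le p(t).\label{eq:tildele}
\end{align}

Next, apply Jensen's inequality to Eq.~\eqref{eq:FK} conditionally on $z(t)=\nu$. The conditional mean of $\Delta$ is then at least $2\ln[P(\nu;t)/\phi_\nu(t)]$, and Eq.~\eqref{eq:split} gives
\begin{align}
\Sigma(t)\ge\sum_\nu P(\nu;t)\ln\frac{P(\nu;t)}{\phi_\nu(t)^2}.\label{eq:master}
\end{align}
The log-sum inequality over all states, together with Eq.~\eqref{eq:spectral}, implies
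\begin{align}
\tilde p(2t)\ge e^{-\Sigma(t)}.\label{eq:simple}
\end{align}
Using it only over the states $\nu\ne o$, at $t=1$, we obtain
\begin{align}
\Sigma(1)\ge r\ln\frac r{\tilde p(1)^2}+(1-r)\ln\frac{1-r}{\tilde p(2)-\tilde p(1)^2}.\label{eq:twoblock}
\end{align}

\textit{Appendix C: Proof of Theorem 1.---}We keep $\lambda$ fixed and regard $m$, $\xi$, $I$, $S$, and $A$ as functions of $\omega>\lambda$. Both $m$ and $I$ increase strictly with $\omega$, and $m$ ranges over $(e^{-\lambda},1)$. Since $e^{-\lambda}<\tilde p(1)\le r<1$, there is a unique $\omega_0$ with $m(\omega_0)=\tilde p(1)$.

\emph{Step 1: comparison with one exponential.} By Eq.~\eqref{eq:spectral}, $\tilde p(t)=1-\lambda\int_0^tg(u)\,du$ with $g(u)=\mathbb E[\Omega e^{-\Omega u}]/\lambda$. The function $g$ is positive and log-convex, and $g(0)=1$. So $\ln g(u)+\omega_0u$ is convex and vanishes at $u=0$. It has the same sign as $d(u)=g(u)-e^{-\omega_0u}$.

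The choice of $\omega_0$ gives $\int_0^1d\,du=0$, so $d$ has a zero $u_0\in(0,1)$. By convexity, $d\le0$ on $[0,u_0]$ and $d\ge0$ on $[u_0,\infty)$. Hence $\int_0^td\,du$ is nonpositive for $t\le1$ and nonnegative for $t\ge1$. That is,
\begin{align}
\tilde p(t)\ge p_{\omega_0}(t)\quad(t\le1),\qquad\tilde p(2)\le p_{\omega_0}(2).\label{eq:cross}
\end{align}
For $0<q<1$, define
\begin{align}
\Phi(q,\omega)=q\ln\frac q{m^2}+(1-q)\ln\frac{1-q}{(1-m)(m-\xi)},
\end{align}
and note that $\Phi(m(\omega),\omega)=S(\omega)$. Insert Eqs.~\eqref{eq:cross} and \eqref{eq:var2} into Eq.~\eqref{eq:twoblock}, and insert Eqs.~\eqref{eq:tildele} and \eqref{eq:cross} into Eq.~\eqref{eq:count}. This gives
\begin{align}
\Sigma(1)\ge\Phi(r,\omega_0),\qquad\mathcal A(1)\ge2\lambda I(\omega_0)-1+r.\label{eq:start}
\end{align}
If $r=m(\omega_0)$, as under detailed balance, the right-hand sides are the costs of a two-state process. In general we only know that $r\ge m(\omega_0)$.

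\emph{Step 2: deformation.} For $\omega\ge\omega_0$, put
\begin{align}
q(\omega)=r-2\lambda\,[I(\omega)-I(\omega_0)].
\end{align}
This function decreases from $r$, while $m(\omega)$ increases from $m(\omega_0)\le r$ toward $1$. They meet at a unique $\omega_1\ge\omega_0$, and $m\le q\le r$ on $[\omega_0,\omega_1]$. The quantity $2\lambda I+q$ is constant. So Eqs.~\eqref{eq:A2} and \eqref{eq:start} give
\begin{align}
m(\omega_1)\le r,\qquad A(\omega_1)\le\mathcal A(1).\label{eq:end}
\end{align}

We claim that $F(\omega)=\Phi(q(\omega),\omega)$ is nonincreasing on $[\omega_0,\omega_1]$. With primes denoting $\omega$ derivatives, set
\begin{align}
\kappa=\frac{I'}{m'}>0,\qquad\rho=\frac{(1-q)m^2}{q(1-m)(m-\xi)}.
\end{align}
We have $\partial_q\Phi=-\ln\rho$, $q'=-2\lambda I'$, and $\xi'=-\xi$. Therefore
\begin{align}
\frac{F'}{m'}=2\lambda\kappa\ln\rho-\frac{2q}m+\frac{1-q}{1-m}-\frac{1-q}{m-\xi}\Bigl(1+\frac\xi{m'}\Bigr).
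\end{align}
Because $q\ge m$, the second and third terms sum to at most $-1$. For the same reason,
\begin{align}
\frac{1-q}{m-\xi}=\rho\,\frac{q(1-m)}{m^2}\ge\rho\,\frac{1-m}m,\qquad\rho\le\frac m{m-\xi}.\label{eq:rho}
\end{align}
Dropping the negative term that contains $\xi/m'$, we find
\begin{align}
\frac{F'}{m'}\le2\lambda\kappa\ln\rho-1-\rho\,\frac{1-m}m.\label{eq:Fprime}
\end{align}
This is negative if $\rho\le1$.

Suppose $\rho>1$. The second inequality in Eq.~\eqref{eq:rho} is equivalent to $\rho/m\ge(\rho-1)e^{\omega}$. Together with $\ln\rho\le\rho-1$ and $\lambda<\omega$, it turns Eq.~\eqref{eq:Fprime} into
\begin{align}
\frac{F'}{m'}\le(\rho-1)\bigl(2\omega\kappa+1-e^{\omega}\bigr).
\end{align}
By Eqs.~\eqref{eq:pomega} and \eqref{eq:I}, $\kappa$ is the mean of $1-u$ under the density proportional to $ue^{-\omega u}$ on $[0,1]$. This mean equals $1/3$ at $\omega=0$. Its derivative is the variance of $u$, which is at most $1/4$. Hence
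\begin{align}
2\omega\kappa\le\tfrac23\omega+\tfrac12\omega^2\le e^{\omega}-1,
\end{align}
and the claim follows. Consequently,
\begin{align}
S(\omega_1)=F(\omega_1)\le F(\omega_0)\le\Sigma(1)\le\sigma .
\end{align}

\emph{Step 3: matching the entropy production.} As $\omega\downarrow\lambda$, we have $m-\xi\to0$ and $m\to e^{-\lambda}<1$, so $S\to\infty$. Thus $S(\omega_*)=\sigma$ for some $\omega_*\in(\lambda,\omega_1]$. Both $m$ and $A=2\lambda I-1+m$ increase with $\omega$, so Eq.~\eqref{eq:end} also holds at $\omega_*$. By Appendix~A, $r_*=m(\omega_*)$ exceeds $e^{-\sigma}$ and satisfies Eq.~\eqref{eq:reduction}. Taking $\sigma=\Sigma(1)$ and using that $\Lambda$ and $N$ decrease in $r$ gives Eq.~\eqref{eq:tradeoff}. The equality case was shown in Appendix~A. \hfill$\square$

\textit{Appendix D: Proof of Theorem 2.---}Let a process started from $o$ respect a budget $b$. We first show that
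\begin{align}
r\ge R(b),\qquad e^{-\lambda}\ge Q(b).\label{eq:RQ}
\end{align}
This is trivial for $\lambda=0$. Otherwise, the number $r_*$ of Theorem~1 belongs to the set in Eq.~\eqref{eq:R}. Hence $r\ge r_*\ge R(b)$ and $\lambda=\Lambda(r_*,\sigma)\le\Lambda(R(b),\sigma)$. The two-state process with return probability $R(b)$ and entropy production $\sigma$ respects $b$ and attains both equalities.

For final-state readout, let $c=T(o)$. If $L(v)\ne c$, the event $z(1)=o$ is an error, so $P_{\rm err}(v)\ge R(b_v)$. For trajectory readout, let $c$ be the value of $T$ on the trajectory without jumps. If $L(v)\ne c$, then $P_{\rm err}(v)\ge Q(b_v)$. Averaging or maximizing over $v$ proves the lower bounds.

Conversely, fix a minimizing label $c$. Use the $K$ labels as states, with $o=c$. If $L(v)=c$, set $W^{[v]}=0$. Otherwise, let $W^{[v]}$ be the optimal two-state process for $b_v$, acting on the states $c$ and $L(v)$. These matrices have no cycles, so they obey detailed balance. For final-state readout, output $z(1)$. For trajectory readout, output the target of the first jump, or $c$ if there is none. The error is $0$ when $L(v)=c$. For every other $v$ it is $R(b_v)$ or $Q(b_v)$, respectively. \hfill$\square$

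It remains to prove Eq.~\eqref{eq:exponent}. By Eq.~\eqref{eq:RQ} and its equality case, $\ln(1/Q)$ is the largest $\lambda$ within the budget $(\sigma,\alpha,\infty)$. Equations~\eqref{eq:tildele} and \eqref{eq:simple} give $p(t)\ge e^{-\sigma}$ for $t\le1$. Then Eq.~\eqref{eq:count} implies
\begin{align}
2\lambda\le\alpha e^{\sigma}+(e^{\sigma}-1).
\end{align}
For the converse, take a two-state process with $(\omega-\lambda)/\omega=e^{-\sigma}$. Its entropy production increases in time to the limit $\sigma$, and $m\ge e^{-\sigma}$. Equations~\eqref{eq:lam2} and \eqref{eq:A2} give $A\le1-e^{-\sigma}+2\lambda e^{-\sigma}$. So the choice $2\lambda=\alpha e^{\sigma}-(e^{\sigma}-1)$ respects the budget whenever it is positive. If it is not positive, the required lower bound is trivial.

\textit{Appendix E: Proof of Theorem 3.---}(i) For $0<t\le1/2$, Eqs.~\eqref{eq:tildele}, \eqref{eq:spectral}, and \eqref{eq:simple} and Jensen's inequality give
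\begin{align}
r\ge\tilde p(1)\ge\tilde p(2t)^{1/(2t)}\ge e^{-\Sigma(t)/(2t)}.
\end{align}
For $\lambda=0$ the outer inequality is trivial. As in Appendix~D, $P^{\rm ave}_{\rm err}\ge\frac12\min_yr^{(y)}\ge\frac12e^{-s}$.

The class that attains the maximum in Eq.~\eqref{eq:s} has $\Sigma(t)\ge2ts$ for $t\le1/2$, and hence $\Sigma(t)\ge s$ for $t\ge1/2$. Integration gives $\theta_1\ge(2+\ln2)\sqrt{s/8}$, so $s\le1.11\,\theta_1^2$. On the other hand, for $0\le\theta<\pi/2$,
\begin{align}
-\frac d{d\theta}\ln(1-\sin\theta)&=\sec\theta+\tan\theta\nonumber\\
&\ge1+\tfrac12\theta^2+\theta\ge(1+\sqrt2)\,\theta .
\end{align}
Therefore $1-\sin\theta_1\le e^{-1.2\,\theta_1^2}<e^{-s}$ for $0<\theta_1\le\pi/2$. The cases $\theta_1=0$ and $\theta_1>\pi/2$ are immediate.

(ii) The absence of jumps is an error for one of the two classes, which gives the first inequality. For either class, the probability of no jump up to time $t$ is $n(t)=\sum_\mu P(\mu;0)e^{tW_{\mu\mu}}$. Jensen's inequality gives $n(1)\ge e^{-\lambda}$ and $n(t)\le n(1)^t$ for $t\le1$. Also $\mathcal A(t)\ge1-n(t)$. These facts prove the stated bound on $n^{(y)}$.

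Put $x=e^{-\lambda^{(0)}-\lambda^{(1)}}$. Then $2B_3=1-\sqrt{1-x}\le x\le\min_yn^{(y)}$, and the first step is strict for $x<1$.

Next write $\min_yn^{(y)}=e^{-\gamma}$. The minimizing class has $\mathcal A(t)\ge1-e^{-\gamma t}$. Using $1-e^{-u}\ge ue^{-u/2}$, we get
\begin{align}
\theta_2&\ge\int_0^\gamma\frac{\sqrt{1-e^{-u}}}{2u}\,du\ge\int_0^\gamma\frac{e^{-u/2}\,du}{2\sqrt{1-e^{-u}}}\nonumber\\
&=\arcsin\sqrt{1-e^{-\gamma}}.
\end{align}
So $2B_2\le1-\sqrt{1-e^{-\gamma}}\le e^{-\gamma}$. The last step is strict for $\gamma>0$. For $\gamma=0$ the new bound equals $1/2$.

(iii) The trajectory that stays at $\mu$ is an error for one of the two classes. Since $W^{(y)}_{\mu\mu}\le0$,
\begin{align}
2P^{\rm ave}_{\rm err}&\ge\sum_\mu P(\mu;0)\min_ye^{W^{(y)}_{\mu\mu}}\nonumber\\
&\ge\sum_\mu P(\mu;0)\,e^{W^{(0)}_{\mu\mu}+W^{(1)}_{\mu\mu}}\ge x,
\end{align}
where the last step is Jensen's inequality. The comparison of $x$ with $B_3$ was made in (ii).

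For optimality, let $k=\lambda^{(0)}+\lambda^{(1)}>0$. Take two states, with $P(1;0)=\lambda^{(0)}/k$ and $P(0;0)=\lambda^{(1)}/k$. In class $y$, let the jump into state $y$ have rate $k$, and output $z(1)$. With zero reverse rates, the initial activities have the prescribed values and the average error is $e^{-k}/2$. To keep all jumps bidirectional, give the reverse jump of each class with $\lambda^{(y)}>0$ a small positive rate, and lower its forward rate so that $\lambda^{(y)}$ is unchanged. A class with $\lambda^{(y)}=0$ is given zero rates. The error tends to $e^{-k}/2$ as the reverse rates tend to zero. \hfill$\square$

\end{document}
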